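# Exact Clones: When Sparse High-Dimensional Gaussians Can Be Sampled Locally and in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

Clone MCMC samples a Gaussian distribution in parallel, but with a biased covariance. We build from the clone distribution a parallel sampler that stops in finite time and is exact. We consider precision matrices of bounded degree and bounded condition number $\kappa$, with entries of either sign, and bounded potential vectors. Suppose that the precision is a positive multiple of the identity plus a sum of local positive semi-definite terms, and that the rows of the covariance are absolutely summable with weight $e^{\theta\,\mathrm{dist}}$, both uniformly in the dimension $d$. Then each coordinate reads a set of sites whose expected size, with the same weight, is bounded independently of $d$. For $\theta>0$, both conditions are necessary for any exact local sampler with bounded weighted reads from and of each site. On graphs of polynomial growth, an exact sample costs $O(\sqrt\kappa\log 2\kappa)$ matrix-vector products and $O(d)$ further expected operations in real arithmetic.

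## 1 Introduction

Imaging and spatial statistics routinely call for Gaussian samples with millions of dependent coordinates, which one would like to compute simultaneously. Hogwild Gibbs sampling [2] does this at the price of an incorrect covariance. Bărbos, Caron, Giovannelli and Doucet [1] introduced clone MCMC, and their main theorem identifies its stationary distribution. The mean is correct. The covariance error can be reduced by slowing the chain down, but it never vanishes.

Stationary bias alone can be avoided by known means, such as the Leimkuhler–Matthews scheme [3] or accelerated matrix splittings [4]; see [5] for a survey. These chains reach the target only in the limit. For condition number $\kappa$ and total variation error $\varepsilon$, the best general bound is $O(\min\{d,\sqrt\kappa\log(d/\varepsilon)\})$ products with the precision matrix [6]. The growth in $d$ and $1/\varepsilon$ is unavoidable for methods restricted to a fixed budget of such products [6, 7]. For diagonally dominant precisions, [8] obtain approximate samples with nearly linear work.

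Exact sampling at a dimension-free cost per coordinate is known for spin systems under spatial mixing and related conditions [9–13]. Such conditions control the effect of arbitrary boundary values, whereas a large boundary value can move a Gaussian conditional mean arbitrarily far. For Gaussians, [14] gives a coupling-from-the-past sampler for attractive interactions. Closest to our setting, [15] represents a weakly interacting stationary lattice field as a function of independent variables, and obtains a finite reading radius for a truncated version of that field.

In this paper, we replace the approximate stationary distribution of [1] by an exact sample computed locally. We assume that the degree, the condition number and the potential vector are bounded. We do not assume stationarity, attractive interactions or weak interactions. We give two conditions that are together necessary and sufficient for a dimension-free, exponentially weighted cost. On graphs of subexponential growth, the best tail exponent for the distance a coordinate must look is then exactly the decay rate of the covariance. On graphs of polynomial growth, the factor $\log(d/\varepsilon)$ above becomes $\log 2\kappa$, with no error at all.

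Several ingredients are borrowed:

- The bias correction is the Gaussian case of [3].
- Sampling by solving a perturbed linear system follows [16].
- The removal of signs is Gremban's reduction [17].
- The representation of attractive fields combines Wilson's cycle popping [18] with the isomorphisms of Le Jan, Lupu and Werner [19–21].
- Rejection by Poisson thinning is as in [22].

Our contribution is a reduction to weak interactions that loses nothing in the decay rate, a local implementation with a dimension-free cost, and the converse.

Section 2 recalls clone MCMC and defines local samplers. Section 3 contains the main theorem, and Section 4 constructs the sampler on which it rests. Section 5 compares our sampler with all other exact local samplers. Section 6 gives an explicit operation count for imaging problems.

## 2 Background on clone MCMC and local sampling

The target is $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, specified by the precision $J=\Sigma^{-1}$ and the potential $h=J\mu$. Let $J=M-N$, where $M$ is symmetric positive definite and $M^{-1}N$ has spectral radius below one. Clone MCMC iterates
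$$X^{(i+1)}=M^{-1}NX^{(i)}+M^{-1}Z^{(i+1)},\qquad Z^{(i+1)}\sim\mathcal N(h,2M).$$
By [1, Theorem 1], its stationary distribution is $\mathcal N(\mu,\widetilde\Sigma)$, where
$$\widetilde\Sigma=2(I+M^{-1}N)^{-1}\Sigma=\Sigma+(2M-J)^{-1}.\tag{1}$$
This is the common marginal of two Gaussian *clones* $(Y_1,Y_2)$ with joint precision $\frac12\begin{pmatrix}M&-N\\-N&M\end{pmatrix}$.

Throughout, the coordinates are the *sites* of a connected graph of maximum degree at most $\Delta$, and $J_{vw}=0$ unless $v$ and $w$ are equal or adjacent. After rescaling, we assume
$$I\preceq J\preceq\kappa I,\qquad \kappa>1,\qquad \|h\|_\infty\le H.$$
Let $b(k)\le(\Delta+1)^k$ be the largest size of a ball of radius $k$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Every row and column of the matrices below is located at a site. For $\theta\ge0$, put
$$\|A\|_\theta=\max\Big\{\max_i\sum_j|A_{ij}|e^{\theta\,\mathrm{dist}(i,j)},\ \max_j\sum_i|A_{ij}|e^{\theta\,\mathrm{dist}(i,j)}\Big\}.$$
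This norm is submultiplicative and dominates the spectral norm. A matrix has *range* $r$ if its entries vanish beyond distance $r$.

Site $v$ stores its list of neighbours, its row of $J$, the entry $h_v$ and an independent random seed $\omega_v$. A *constant* depends only on the parameters of the statement at hand, never on $d$. A matrix or vector is *local* if it has a constant number of indices per site, each entry is computable from the non-random data within a constant distance, and, for a matrix, its range is constant.

A *local sampler* consists of one procedure for each site $v$. The procedure reads sites adaptively, stops almost surely and outputs $X_v$. All procedures use the same seeds and have no other randomness. The sampler is *exact* if $(X_v)_v\sim\mathcal N(\mu,\Sigma)$. Let $S_v$ be the set read by procedure $v$ and let $Q_{vu}=\mathbb P(u\in S_v)$. The *$\theta$-cost* of the sampler is $\|Q\|_\theta$. It bounds both how much a site reads and how much it is read.

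If the cost is at most $W$ and $T_v=\max_{u\in S_v}\mathrm{dist}(v,u)$, then
$$\mathbb E|S_v|\le W,\qquad \mathbb P(T_v\ge t)\le We^{-\theta t}.$$
When neighbours exchange messages of unrestricted size in synchronous rounds, site $v$ knows its final value after $T_v$ rounds.

We need the following approximation lemma. Part (a) is the argument of Combes and Thomas [25].

**Lemma 1.** *(a) Let $A$ be symmetric of range 1, with off-diagonal part of $\theta$-norm at most $L$, and let $\|A^{-1}\|_\theta\le K$. If $\delta>0$ and $(e^\delta-1)LK\le\frac12$, then $\|A^{-1}\|_{\theta+\delta}\le2K$.*

*(b) Let $f$ be continuous on $[1,\kappa]$, with $\|f(J)\|_{\theta+\delta}\le K$ for some $\delta>0$. For every $\eta>0$ there is a symmetric local matrix $P$ with $\|P-f(J)\|_\theta\le\eta$.*

*Proof.* (a) Fix $v$, and let $\Lambda=\mathrm{diag}(e^{\delta\,\mathrm{dist}(v,w)})_w$ and $A'=\Lambda^{-1}A\Lambda$. Then $\|A'-A\|_\theta\le(e^\delta-1)L$, so the Neumann series gives $\|A'^{-1}\|_\theta\le2K$. Row $v$ of $A'^{-1}$ has entries $(A^{-1})_{vw}e^{\delta\,\mathrm{dist}(v,w)}$. This bounds every row of $A^{-1}$, and every column by symmetry.

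(b) Take a polynomial $\tilde f$ and let $P$ be $\tilde f(J)$ with the entries beyond distance $m$ deleted. Then
$$\|P-f(J)\|_\theta\le Ke^{-\delta m}+(\Delta+1)^me^{\theta m}\sup_{[1,\kappa]}|\tilde f-f|.$$
Choose $m$ first and $\tilde f$ second. □

## 3 Exact high-dimensional Gaussian sampling

The basic case is that of weak interactions. Its proof occupies Section 4.

**Proposition 1.** *Let $E$ be a symmetric local matrix and $g$ a local vector, with $\|E\|_\theta\le\varepsilon\le\frac1{12}$ and $2\varepsilon\|g\|_\infty\le a\le1$. The Gaussian distribution with precision $I-E$ and potential $g$ has an exact local sampler whose $\theta$-cost is bounded in terms of $\Delta$, $\theta$ and the locality constants of $E$ and $g$.*

For a general target we use two conditions.

- **(A1)** $J=\sigma^2I+\sum_uK_u$, where $\sigma>0$ and each $K_u$ is positive semi-definite and supported on the ball of radius $r$ around $u$.
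- **(A2)** $\|\Sigma\|_\theta\le\chi$.

**Theorem 1.** *Let $\theta\ge0$. In the setting of Section 2, assume (A1) and (A2), with each $K_u$ stored at $u$ or computable from the data within distance $r$ of $u$. Then $\mathcal N(\mu,\Sigma)$ has an exact local sampler with*
$$\|Q\|_\theta\le W(\Delta,\kappa,H,\sigma,r,\theta,\chi).$$

*Proof.* Place side by side the columns of the matrices $K_u^{1/2}$ indexed by their supporting balls, locating those of $K_u^{1/2}$ at $u$. This gives a local matrix $C$ with $J=\sigma^2I+CC^{\mathsf T}$. Its entries are at most $\sqrt\kappa$ in absolute value, so $\|C\|_\theta$ is bounded by a constant. The same holds for $\|J\|_\theta$.

By Lemma 1(a), $\|\Sigma\|_{\theta+\delta}\le2\chi$ for a constant $\delta>0$. By Lemma 1(b), for any $\eta>0$ there is a local $P$ such that $B=I-JP$ satisfies $\|B\|_\theta\le\eta$. We take $\eta<1$.

Let $\xi$ and $\xi'$ be independent standard normal vectors, and set
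$$z=(I-B)^{-1}\big(\xi'+\sigma^{-1}h+\sigma^{-1}BC\xi\big),\qquad X=P(C\xi+\sigma z).$$
Then $JX=(I-B)(C\xi+\sigma z)=h+C\xi+\sigma\xi'\sim\mathcal N(h,J)$. Hence $X\sim\mathcal N(\mu,\Sigma)$.

The vector $y=(\xi,z)$ satisfies
$$(I-\Gamma)y=\begin{pmatrix}\xi\\ \xi'+h/\sigma\end{pmatrix},\qquad \Gamma=\begin{pmatrix}0&0\\ \sigma^{-1}BC&B\end{pmatrix}.$$
It is therefore Gaussian with precision $I-E$ and potential $g$, where
$$E=\Gamma+\Gamma^{\mathsf T}-\Gamma^{\mathsf T}\Gamma,\qquad g=(I-\Gamma)^{\mathsf T}\begin{pmatrix}0\\h/\sigma\end{pmatrix}.$$
Both are local, and $\|\Gamma\|_\theta\le\eta(1+\|C\|_\theta/\sigma)$. Once this is at most 1, we have $\|E\|_\theta\le3\|\Gamma\|_\theta$ and $\|g\|_\infty\le2H/\sigma$. Since $C$ does not depend on $\eta$, a small enough constant $\eta$ meets the hypotheses of Proposition 1.

Sample $y$ by that proposition and output $X=P(C\xi+\sigma z)$. Each $X_v$ uses only coordinates of $y$ within a constant distance, which multiplies the cost by a constant. □

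Every fixed positive definite $J$ satisfies the hypotheses for some values of the parameters. The content of the theorem is that the cost has no further dependence on $d$, and that the exponent $\theta$ is the same in the hypothesis and in the conclusion. The constant $W$ can be large; Section 6 gives an explicit count for lattices.

The next theorem verifies the conditions in two situations. The first is diagonal dominance, the setting of [1, Theorem 2].

**Theorem 2.** *For every $\theta\ge0$,*
$$\|\Sigma\|_\theta\le2\sum_{k\ge0}(qe^\theta)^k\sqrt{b(k)}.\tag{2}$$
*Suppose that either (a) $J_{vv}-\sum_{w\ne v}|J_{vw}|\ge1$ for all $v$, or (b) $\sum_kq^k\sqrt{b(k)}\le s$. Then (A1) holds with the $K_u$ computed locally from $J$, and (A2) holds for some $\theta>0$. The parameters depend only on $\Delta$, $\kappa$ and, in case (b), $s$.*

*Proof.* We use polynomial approximation as in [26]. Let $\mathsf T_k$ be the Chebyshev polynomials. For $\lambda\in[1,\kappa]$ and $t\ge0$,
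$$\frac1{\lambda+t}=\frac{1+2\sum_{k\ge1}q_t^k\,\mathsf T_k\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right)}{\sqrt{(1+t)(\kappa+t)}},\qquad q_t=\frac{\sqrt{\kappa+t}-\sqrt{1+t}}{\sqrt{\kappa+t}+\sqrt{1+t}}\le q.\tag{3}$$
Evaluated at $\lambda=J$, the $k$th polynomial has range $k$ and spectral norm at most 1. By Cauchy–Schwarz, its $\theta$-norm is at most $e^{\theta k}\sqrt{b(k)}$. So the right side of (2) bounds $(1+t)\|(J+tI)^{-1}\|_\theta$ for all $t\ge0$, which proves (2).

In both cases we now have $(1+t)\|(J+tI)^{-1}\|_0\le K$ for all $t\ge0$. In case (b), $K=2s$. In case (a), $K=1$, because looking at the largest coordinate of $x$ gives $\|(J+tI)x\|_\infty\ge(1+t)\|x\|_\infty$. Lemma 1(a) gives a constant $\delta>0$ with $(1+t)\|(J+tI)^{-1}\|_\delta\le2K$. This includes (A2).

Set $\sigma^2=1/(8K)$ and $J'=J-2\sigma^2I\succ0$. The Neumann series gives $(1+t)\|(J'+tI)^{-1}\|_\delta\le4K$. Hence
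$$J'^{1/2}=\frac2\pi J'\int_0^\infty(J'+t^2I)^{-1}dt$$
has bounded $\delta$-norm. By Lemma 1(b), there is a symmetric local $P$ with $\|J'-P^2\|_0\le\sigma^2$. Write
$$J-\sigma^2I=P^2+R,\qquad R=\sigma^2I+(J'-P^2).$$
Here $P^2=\sum_u(Pe_u)(Pe_u)^{\mathsf T}$. The matrix $R$ is local and diagonally dominant with nonnegative diagonal. It is therefore a nonnegative diagonal matrix plus
$$\sum_{v<w}|R_{vw}|\,(e_v+\mathrm{sgn}(R_{vw})e_w)(e_v+\mathrm{sgn}(R_{vw})e_w)^{\mathsf T}.\tag{4}$$
Grouping the terms by site gives (A1). □

On graphs of uniformly subexponential growth, case (b) holds for every $\kappa$.

## 4 Exact simulation of the clones

We prove Proposition 1. Indices of $E$ are denoted $\alpha,\beta$. Every random choice attached to an index is drawn from the seed of its site.

**Step 1: correcting the bias.** Let $(Y_1,Y_2)$ be the centred clones for the splitting $M=I$, $N=E$. By (1), $Y_1$ has covariance $2(I-E^2)^{-1}$. Let $\nu=(I-E)^{-1}g$, let $\zeta\sim\mathcal N(\nu,\frac12I)$ be independent of $Y_1$, and set
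$$y=\tfrac12(I+E)Y_1+\zeta.\tag{5}$$
Then $y$ has mean $\nu$ and covariance $\frac12(I+E)(I-E)^{-1}+\frac12I=(I-E)^{-1}$. It remains to sample $Y_1$ and $\zeta$.

**Step 2: removing the signs.** Introduce *nodes* $i=(\alpha,c,s)$, with $c\in\{1,2\}$ and $s=\pm1$, located at the site of $\alpha$. Define
$$F_{(\alpha,c,s),(\beta,c',s')}=\mathbf 1_{c\ne c'}\max(ss'E_{\alpha\beta},0).$$
The matrix $F$ is symmetric, nonnegative and local. It has zero diagonal and $\|F\|_\theta\le\varepsilon$.

The isometry $(Uz)_{(\alpha,c,s)}=s\,z_{c,\alpha}/\sqrt2$ satisfies $FU=U\widehat E$, where $\widehat E=\begin{pmatrix}0&E\\E&0\end{pmatrix}$. So if $\phi\sim\mathcal N(0,(I-F)^{-1})$, the variables
$$Y_{c,\alpha}=\phi_{(\alpha,c,+)}-\phi_{(\alpha,c,-)}$$
have covariance $2(I-\widehat E)^{-1}$, which is that of the clones. Steps 3 and 4 sample $\phi$. Their distributional identities come from [18–21]; we derive the forms we need.

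**Step 3: loops.** Let $f_i=\sum_jF_{ij}$. Node $i$ draws independent symbols until the first "stop". Each symbol is an arrow to $j$ with probability $F_{ij}$, and "stop" with probability $1-f_i$. Let $\ell_i$ be the number of arrows in this list.

Whenever the first remaining symbols of some lists form a directed cycle, remove ("pop") the arrows of that cycle. The process terminates because the lists are finite. By Wilson's cycle-popping lemma [18], the set of popped arrows does not depend on the order of popping. Let $p_{ij}$ count the popped arrows from $i$ to $j$. These counts are balanced: $\sum_jp_{ij}=\sum_jp_{ji}=:p_i$.

Fix a word of arrows at each node, with balanced counts. These words are exactly the popped arrows if and only if the lists begin with them and the next symbols form no cycle. Necessity is clear. For sufficiency, balance ensures that following first arrows from an unfinished word leads only to unfinished words. This produces a cycle, and popping it preserves balance.

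The probability that the next symbols form no cycle does not depend on the words. Counting words therefore gives
$$\mathbb P(p)\propto w(p)\prod_ip_i!,\qquad w(p)=\prod_{i,j}\frac{F_{ij}^{p_{ij}}}{p_{ij}!}.$$

Number the popped arrows from $i$ to $j$. At each node, choose a uniform bijection from incoming to outgoing popped arrows, and call the collection $\tau$. Then $\mathbb P(p,\tau)\propto w(p)$, and $\tau$ divides the arrows into $L(\tau)$ directed loops. Keep each loop independently with probability $\frac12$, using the product of fair signs attached to its arrows.

An outcome is specified by the kept part $(p',\tau')$ and the discarded part $(p'',\tau'')$, both renumbered in order, together with one of $\prod\binom{p_{ij}}{p'_{ij}}$ choices of kept numbers. Summing over these choices gives the weight $w(p')2^{-L(\tau')}\,w(p'')2^{-L(\tau'')}$. Thus $\mathbb P(p',\tau')\propto w(p')2^{-L(\tau')}$.

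For an unordered pair $e=\{i,j\}$, let $n_e=p'_{ij}+p'_{ji}$, and let $n_i=\sum_{e\ni i}n_e$. Merge the two numberings on $e$ uniformly, in one of $\binom{n_e}{p'_{ij}}$ ways. Each result has weight $2^{-L}\prod_eF_e^{n_e}/n_e!$. A result consists precisely of $n_e$ numbered edges on each $e$, a perfect matching of the edge ends at each node, and one of two orientations for each loop. Summing over orientations and matchings,
$$\mathbb P(n)\propto\prod_e\frac{F_e^{n_e}}{n_e!}\prod_i(n_i-1)!!\qquad\text{on }\{\text{all }n_i\text{ even}\},\tag{6}$$
where $(-1)!!=1$.

**Step 4: from loops to the field.** Node $i$ draws independent standard normals. Let $x_i^2$ be the sum of the squares of the first $1+n_i$, and $\bar x_i^2$ that of the first $1+2\ell_i$. Taking positive roots, $x_i\le\bar x_i$.

Given $n$, the density of $x_i$ is $\sqrt{2/\pi}\,x^{n_i}e^{-x^2/2}/(n_i-1)!!$. By (6), the joint density of $(n,x)$ is proportional to
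$$e^{-|x|^2/2}\prod_e\frac{\lambda_e^{n_e}}{n_e!},\qquad\lambda_{\{i,j\}}=F_{ij}x_ix_j,$$
on the set where all $n_i$ are even.

Node $i$ also makes a Poisson number of *offers* to each $j$, with mean $F_{ij}\bar x_i^2/2$. Each offer between $i$ and $j$ succeeds independently with probability $2x_ix_j/(\bar x_i^2+\bar x_j^2)\le1$. Given everything drawn before the offers, the numbers of successes on the pairs $e$ are independent Poisson variables with means $\lambda_e$.

Call $e$ *open* if $n_e>0$ or it carries a successful offer. Give each connected cluster of open edges a fair sign, namely the product of fair signs attached to its nodes. Let $\phi_i=s_ix_i$, where $s_i$ is the sign of the cluster of $i$.

To find the law of $\phi$, fix $x$. An edge with $n_e$ odd has total weight $\sinh\lambda_e$. An open edge with $n_e$ even has weight $(\cosh\lambda_e-1)+(1-e^{-\lambda_e})=\sinh\lambda_e$. A closed edge has weight $e^{-\lambda_e}$.

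If the open set $O$ has $k$ clusters, counting isolated nodes, the odd edges can be any of its $2^{|O|+k-\#\text{nodes}}$ even subgraphs. So $O$ has weight proportional to
$$2^k\prod_{e\in O}2\sinh\lambda_e\prod_{e\notin O}e^{-\lambda_e},$$
with a factor independent of $x$. Choosing the signs cancels $2^k$. Summing over $O$, the sign vector has weight
$$\prod_{e=\{i,j\}}\big(e^{-\lambda_e}+2\sinh\lambda_e\,\mathbf 1_{s_i=s_j}\big)=\prod_{e=\{i,j\}}e^{\lambda_es_is_j}.$$
The density of $\phi$ is therefore proportional to $\exp\{-\frac12\phi^{\mathsf T}(I-F)\phi\}$, as required.

**Step 5: locality.** Let $A_{ij}$ be the number of arrows and offers from $i$ to $j$, whether used or not. The rows of $A$ are independent. Join $i$ and $j$ when $A_{ij}+A_{ji}>0$. Steps 3 and 4 operate separately on each component of this graph. A component can be found by reading the sites within a constant distance of its nodes.

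Write $\ell=\ell_i$ and $f=f_i\le\frac1{12}$, assuming $f>0$ since otherwise the row vanishes. Then $\mathbb E\ell=f/(1-f)$ and $\mathbb E\ell(\ell-1)=2f^2/(1-f)^2$. For $j\ne k$,
$$\mathbb EA_{ij}=F_{ij}\,\mathbb E\Big[\frac\ell f+\frac{1+2\ell}2\Big]\le3F_{ij},$$
$$\mathbb EA_{ij}A_{ik}=F_{ij}F_{ik}\,\mathbb E\Big[\frac{\ell(\ell-1)}{f^2}+\frac{\ell(1+2\ell)}f+\frac{(1+2\ell)(3+2\ell)}4\Big]\le9F_{ij}F_{ik}.$$

On a self-avoiding path with $k$ edges, there are $2^k$ ways to choose which endpoint supplies each edge, and each node supplies at most two. The path is thus present with probability at most $6^k\prod_eF_e$. Consequently the probabilities $\Pi_{ij}$ that $i$ and $j$ share a component satisfy
$$\Pi_{ij}\le\sum_{k\ge0}\big((6F)^k\big)_{ij},\qquad\|\Pi\|_\theta\le2.\tag{7}$$

**Step 6: the mean.** We sample $\zeta_\alpha$ without computing $\nu_\alpha$. If $a=0$, then $\nu=0$ and this is immediate. Otherwise write $\nu_\alpha=g_\alpha+u$, with $u=\sum_{k\ge1}(E^kg)_\alpha$.

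Draw $k\ge1$ with probability $(1-\varepsilon)\varepsilon^{k-1}$ and run a walk of $k$ steps from $\alpha$. It moves from $\beta$ to $\beta'$ with probability $|E_{\beta\beta'}|/\varepsilon$ and is killed with the remaining probability. Let $Z=0$ if it is killed. Otherwise let $Z$ be $\varepsilon/(1-\varepsilon)$ times the entry of $g$ at the endpoint, times the signs of the entries of $E$ traversed. Then $\mathbb EZ=u$ and $|Z|\le a$. The expected numbers of visits form the matrix $I+\varepsilon^{-1}\sum_{j\ge1}|E|^j$, where $|E|$ is taken entrywise. Its $\theta$-norm is at most 3.

Propose $t$ with density proportional to $e^{-t^2+2a|t|}$. Draw a Poisson number of independent copies of $Z$, with mean $4a|t|$. Each copy vetoes the proposal with probability $(a-Z\,\mathrm{sgn}\,t)/(2a)$. Repeat until a proposal has no veto.

Given $t$, the number of vetoes is Poisson with mean $2a|t|-2ut$. The accepted value thus has density proportional to $e^{-t^2+2ut}$, and $\zeta_\alpha=g_\alpha+t\sim\mathcal N(\nu_\alpha,\frac12)$. A trial succeeds with probability at least $e^{-a^2}/2\ge1/(2e)$, and $\mathbb E|t|\le2$ under the proposal. By Wald's identity, the expected number of walks is at most $16ea$, and the matrix of total expected visits has $\theta$-norm at most $48e$.

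To evaluate $y_\alpha$ in (5), we need the components of the nodes within a constant distance of $\alpha$, and the walks from $\alpha$. We read only sites within a constant distance of these. So $Q$ is bounded entrywise by the sum of $\Pi$ and the visit matrix, each multiplied on both sides by zero-one matrices of constant range. Together with (7), this bounds $\|Q\|_\theta$. □

## 5 Comparison with other local samplers

We now show that the hypotheses of Theorem 1 cannot be weakened. The competing sampler may know $(h,J)$ in full and pay only for reading seeds. The resampling argument in the proof is of the kind used in [23, 24].

**Theorem 3.** *In the setting of Section 2, suppose that $\mathcal N(\mu,\Sigma)$ has an exact local sampler with $\|Q\|_\theta\le W$. Then (A2) holds with $\chi=\pi W^2$. If $\theta>0$, then (A1) also holds, with $\sigma$ and $r$ depending only on $\Delta,\kappa,\theta,W$.*

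*Proof.* Subtracting $\mu$, we may assume that the output is centred. Let $\omega,\omega'$ be independent families of seeds. Let $\tilde\omega$ agree with $\omega$ on $S_v(\omega)$ and with $\omega'$ elsewhere. The event $\{S_v=S\}$ depends only on the seeds in $S$, so $\tilde\omega$ has the law of $\omega$.

Procedure $v$ behaves identically on $\omega$ and $\tilde\omega$. Outside the event $\mathcal E=\{S_v(\omega)\cap S_w(\omega')\ne\emptyset\}$, procedure $w$ behaves identically on $\omega'$ and $\tilde\omega$. Hence, for square-integrable quantities $V_v,V_w$ computed by these procedures,
$$\mathrm{Cov}(V_v,V_w)=\mathbb E\big[V_v(\omega)\,(V_w(\tilde\omega)-V_w(\omega'))\,\mathbf 1_{\mathcal E}\big],\qquad\mathbb P(\mathcal E)\le(QQ^{\mathsf T})_{vw}.\tag{8}$$

Take $V_v=\mathrm{sgn}\,X_v$. The covariance of two such signs is $\frac2\pi\arcsin\mathrm{corr}(X_v,X_w)$, and the variances of $X$ are at most 1. So $|\Sigma_{vw}|\le\pi(QQ^{\mathsf T})_{vw}$, which proves (A2).

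Now let $\theta>0$. Put $X^R_v=X_v\mathbf 1_{T_v\le R}$, which depends only on the seeds within distance $R$ of $v$. Let $\Sigma^R$ be the covariance of $X^R$. By (8), Hölder's inequality and the Gaussian moment bounds,
$$|\Sigma^R_{vw}|\le c_s(QQ^{\mathsf T})_{vw}^{1-s}\qquad(0<s<\tfrac12).$$
A second application of Hölder's inequality gives
$$\sum_w|\Sigma^R_{vw}|e^{\theta\,\mathrm{dist}(v,w)/2}\le c_sW^{2(1-s)}\Big(\sum_we^{-\theta(\frac1{2s}-1)\mathrm{dist}(v,w)}\Big)^s.$$
For $s$ small in terms of $\theta$ and $\Delta$, the last sum is at most 2. Thus $\|\Sigma^R\|_{\theta/2}$ is bounded uniformly in $R$.

Also $\|X_v-X^R_v\|_{L^2}\le(3We^{-\theta R})^{1/4}$, so $\Sigma^R\to\Sigma$ uniformly over entries. Treating near and far entries separately, we get $\|\Sigma^R-\Sigma\|_0\to0$ as $R\to\infty$, at a rate depending only on $\Delta,\theta,W$.

Reveal the seeds in order and let $D_u$ be the martingale increment of $X^R$ at seed $u$. Then $\Sigma^R=\sum_u\mathbb E D_uD_u^{\mathsf T}$, and $D_u$ is supported within distance $R$ of $u$.

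Set $\sigma^2=1/(4\pi W^2)$ and $A=J(I-2\sigma^2\Sigma)^{1/2}$. The binomial series gives $\|A\|_\theta\le2\|J\|_\theta$, and $A\Sigma A=J-2\sigma^2I$. Let $A_R$ be $A$ with the entries beyond distance $R$ deleted, so that $\|A_R-A\|_0\le e^{-\theta R}\|A\|_\theta$. For a large enough constant $R$,
$$\|J-2\sigma^2I-A_R\Sigma^RA_R\|_0\le\sigma^2.$$
The matrix $A_R\Sigma^RA_R$ is a sum of positive semi-definite terms supported on balls of radius $2R$. The remainder $J-\sigma^2I-A_R\Sigma^RA_R$ has range $4R$ and is diagonally dominant with nonnegative diagonal. Decomposing it as in (4) proves (A1). □

On lattices, this determines the optimal tail of the number of parallel rounds.

**Corollary 1.** *Consider a family of targets with common $\Delta,\kappa,H$, on graphs with $\log b(k)=o(k)$ uniformly. Let $\theta^*$ be the supremum of those $\theta$ for which $|\Sigma_{vw}|=O(e^{-\theta\,\mathrm{dist}(v,w)})$ uniformly over the family. Then $\theta^*\ge\log(1/q)$. Exact local samplers with $\mathbb P(T_v\ge t)=O(e^{-\theta t})$, uniformly over the family, exist for every $0\le\theta<\theta^*$ and for no $\theta>\theta^*$.*

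*Proof.* Theorem 2 gives (A1) and the bound on $\theta^*$. On these graphs, entrywise decay with exponent $\theta$ bounds the $\theta'$-norm for every $0\le\theta'<\theta$. Apply this to $\Sigma$ and use Theorem 1. Conversely, apply it to $Q_{vu}\le\mathbb P(T_v\ge\mathrm{dist}(v,u))$ and use Theorem 3. □

For example, the autoregressive model of [1, Section 5] has correlations $\alpha^{|v-w|}$, so its optimal exponent is $\log(1/\alpha)$.

The growth condition in Theorem 2 is also sharp. On the $(n+1)$-regular tree with adjacency matrix $A$, let
$$J=\frac{\kappa+1}2I-\frac{\kappa-1}{4\sqrt n}A.$$
Its spectrum is $[1,\kappa]$, and its inverse has entries proportional to $(q/\sqrt n)^{\mathrm{dist}(v,w)}$. The inverses of its restrictions to growing balls increase to these entries, because the Neumann series has nonnegative terms. Their $\theta$-norms therefore diverge when $qe^\theta\sqrt n\ge1$. By Theorems 1–3, these restrictions, with $h=0$, admit a bounded $\theta$-cost if and only if $qe^\theta\sqrt n<1$. In particular, bounded degree and bounded condition number alone do not suffice.

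## 6 Application to image inpainting-deconvolution

When the whole vector is wanted, most of the work can be shared between coordinates. We count operations in exact real arithmetic, with exact uniform and normal variates. Polynomial coefficients that depend only on $\kappa$ and the degree are taken as precomputed.

**Theorem 4.** *In the setting of Section 2, suppose that $b(k)\le b_0(1+k)^\gamma$ for all $k$. An exact sample of $\mathcal N(\mu,\Sigma)$ can be drawn from $(h,J)$ with*
$$O\big(\sqrt\kappa\,\log(2\kappa(1+H))\big)$$
*products with $J$ and $O(d)$ further expected operations. The implied constants depend only on $b_0$ and $\gamma$.*

*Proof.* Combine (3) with $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+t^2)^{-1}dt$. The $k$th Chebyshev coefficient of $\lambda^{-1/2}$ is then at most $2q^k$, so the truncation $\tilde f$ of degree $m$ has error at most $\sqrt\kappa\,q^m$. Put
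$$G=\tilde f(J),\qquad E=I-GJG,\qquad g=Gh,\qquad D=b_0(2m+2)^\gamma.$$
Let $m\ge1$ be the least integer with $36(1+H)\kappa mD^2q^m\le1$. Since $q\le e^{-2/\sqrt\kappa}$, we have $m=O(\sqrt\kappa\log(2\kappa(1+H)))$.

The spectral norms of $G$ and $E$ are at most $2$ and $3\kappa q^m$, and their rows have at most $D$ nonzero entries. Proposition 1 therefore applies with
$$\theta=0,\qquad\varepsilon=3\kappa q^m\sqrt D,\qquad a=4\varepsilon H\sqrt D.$$
Our choice of $m$ gives $\varepsilon mD\le\frac1{12}$ and $amD\le1$. If $y$ has precision $GJG$ and potential $Gh$, then $X=Gy\sim\mathcal N(\mu,\Sigma)$. Computing $Gh$, $EY_1$ and $Gy$ takes $4m+1$ products with $J$.

The matrix $E$ is never formed. One of its rows costs $O(mD)$ operations, using products confined to a ball, and we compute rows only on demand.

To draw a symbol at node $i$, stop at once with probability $1-\varepsilon$. Otherwise compute the row, choose $j$ with probability $F_{ij}/\varepsilon$, and stop with the remaining probability. To draw offers, generate a Poisson number of candidates with mean $\varepsilon\bar x_i^2/2$ and assign or discard each in the same way. This takes $O(\varepsilon)$ rows per node in expectation. The walks of Step 6 take $O(a)$ rows per coordinate. All rows together cost $O(d(\varepsilon+a)mD)=O(d)$ in expectation.

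Cycle popping, performed by Wilson's loop-erased walks, takes time linear in the number of nodes and arrows. The matchings, loops and clusters take time linear in the number of nodes, arrows and offers. That number has expectation $O(d)$. □

The posterior precision in [1, Section 6] is the sum of a masked blur term, a Laplacian smoothness term and a dense rank-one term. Theorem 4 does not cover the dense term. If it is replaced by a ridge $\gamma_0I$ and the blur kernel is fixed with finite support, the precision lives on a graph of quadratic growth. Its condition number is bounded independently of the image size and of the pattern of missing pixels. For bounded observed intensities, an exact posterior sample then costs a constant expected number of operations per pixel, whether or not the precision is diagonally dominant. This guarantee is theoretical, and we report no numerical experiments.
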